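# The cost of enforcing part of a system of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained optimization methods for nonlinear systems enforce some equations as constraints, minimize the residuals of the others, and change the split as they go. We determine how much the freedom to choose the split can save in the worst case. Consider $n$ equations on a box in $\mathbb R^n$ that satisfy the Poincaré–Miranda sign conditions and have $r$-th derivatives bounded by $L$. For fixed $n$, $r$ and $2\le k\le n$, a deterministic method needs $(L/\varepsilon)^{(k-1)/r}$ evaluations, up to logarithmic factors, to satisfy $k$ equations of its own choice to within $\varepsilon$. A fixed choice already attains this bound. The result extends to arbitrary convex conic conditions on the faces of the box and any closed cone of acceptable residuals, with $k$ replaced by a topological index, provided this index exists and is at least two. For randomized methods we prove a lower bound with exponent $k/(2r)$, which is sharp for $k=2$. We also show that, in fixed dimension, finding $j\ge3$ colours close together in a Sperner colouring of mesh $1/\nu$ has deterministic query complexity $\nu^{j-2}$, up to logarithmic factors.

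*Keywords:* System of nonlinear equations; Equality constraints; Feasibility restoration; Evaluation complexity; Sperner's lemma

## 1. Introduction

We consider the system of nonlinear equations
$$c_i(x)=0,\qquad i=1,\dots,m,\quad x\in\mathbb R^n. \tag{1.1}$$
Newton's method with a line search can stall at a point that is not even stationary for the residual [1,2]. Least squares methods reach stationary points, but none of the equations need hold there. A third approach [3–5] divides the indices into sets $S_1,S_2$ and treats the problem
$$\text{minimize }\sum_{i\in S_1}c_i(x)^2\quad\text{subject to}\quad c_j(x)=0,\ j\in S_2. \tag{1.2}$$

In the filter method of Nie, Lai, Zhu and Zhang [5], $S_1$ holds the $n_0$ largest residuals and is recomputed at every step. The method aims at a root, or at a local minimizer of (1.2) that is not a root, called a local infeasibility point. Either outcome satisfies $m-n_0$ equations. The analysis in [5] relies on a rank assumption and a successful restoration stage, and gives no bound on the work.

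This raises a basic question. Is it cheaper to satisfy *some* $k$ equations than to satisfy $k$ prescribed ones? A method that changes the split can abandon a difficult subset, and it has spare variables with which to go around an obstacle.

To separate cost from existence, we study systems whose solvability is guaranteed by conditions on the boundary of the box $\Omega=[-1,1]^n$. The classical case is $m=n$ with
$$c_i(x)\le0\ \text{ if }x_i=-1,\qquad c_i(x)\ge 0\ \text{ if }x_i=1, \tag{1.3}$$
where the Poincaré–Miranda theorem [6] gives a root. We allow more general conditions. Norms and distances refer to the maximum norm unless stated otherwise, and $\Omega^{(d)}$ is the union of the faces of dimension at most $d$.

**Definition 1.** For each closed face $\sigma$ of $\Omega$, including $\Omega$ itself, let $K_\sigma\subset\mathbb R^m$ be a nonempty closed convex cone, with $K_\sigma\subset K_\tau$ when $\sigma\subset\tau$. Let $Z\subset\mathbb R^m$ be a nonempty closed cone, not necessarily convex.

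- A continuous map $c:\Omega\to\mathbb R^m$ is *admissible* if $c(\sigma)\subset K_\sigma$ for all $\sigma$.
- A point $x$ is an *$\varepsilon$-solution* if $\operatorname{dist}(c(x),Z)\le\varepsilon$.
- The *index* is the least $k$ such that every admissible map takes a value in $Z$ on $\Omega^{(k)}$.

Under (1.3), if $Z$ consists of the vectors with at least $k$ zero coordinates, the index is $k$ (Example 1).

Our main result is that the index determines the cost. Fix the dimensions, the cones and an integer $r\ge1$, and suppose the index $k$ exists and is at least two. For admissible systems with $r$-th derivatives bounded by $L$, put $\kappa=(L/\varepsilon)^{1/r}$. For large $\kappa$, the least worst-case number of evaluations with which a deterministic method finds an $\varepsilon$-solution lies between constant multiples of
$$(\kappa/\log\kappa)^{k-1}\quad\text{and}\quad\kappa^{k-1}.$$
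So changing the split improves the exponent only if it lowers the index. Under (1.3) it does not.

For $k=n$ and Lipschitz data, the exponent $n-1$ is due to Hirsch, Papadimitriou and Vavasis [7] and Chen and Deng [8]. Chen and Teng [9] extended it to randomized methods; see [10] for the passage between fixed points and (1.3). Rubinstein [11] showed that, in high dimension, satisfying all but a small constant fraction of the equations remains hard.

The closest work is that of Gao, Roghani, Rubinstein and Saberi [12]. They prove that finding just three colours in a Sperner colouring of an $n$-dimensional simplex is PPAD-complete. For mesh $1/\nu$ they obtain a query lower bound $\nu^{\Omega(1/n)}$. This exponent decreases with the dimension, because their construction spends a new length scale on each coordinate. We obtain the exact deterministic exponent for every number of colours, and it does not depend on the dimension.

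The lower bounds in [7–9] hide a root at the end of a thin tube that does not meet itself. Here a whole set of dimension $n-k$ must be hidden, and for $n\ge2k$ any two of its translates intersect. We therefore let the set move freely, and preserve earlier answers by stopping time near the points already evaluated. A multiscale construction keeps the resulting loss logarithmic. The escape strategy resembles the hierarchical strategies for the angel game [13,14]. The randomized bound uses Aaronson's device of regrowing the tail of a random path [15]. Multiscale random paths appear in [16].

Section 2 gives an algorithm. Section 3 analyses it and proves the lower bounds. Section 4 contains examples and remarks.

## 2. A bisection algorithm for part of the system

An *evaluation* returns $c$ and all its available derivatives at one point. We count evaluations only. The following algorithm uses values alone. It adapts the known method of bisection by topological degree [8,17].

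Divide $\Omega$ into cubes of side $h$, where $2/h$ is a power of two. On each cube, interpolate $c$ by a polynomial of degree $r$ in each variable, using equally spaced nodes that include the endpoints. The resulting map $\tilde c$ is continuous. On a grid cell of any dimension it is determined by a bounded number of values of $c$ in that cell.

If the $r$-th derivatives of $c$ are bounded by $L$, Taylor's theorem gives $\|\tilde c-c\|_2\le CLh^r$. We can therefore choose $h$ of order $1/\kappa$ so that
$$\|\tilde c(x)-c(x)\|_2\le\varepsilon/2\qquad(x\in\Omega). \tag{2.4}$$

Call $x$ *acceptable* if $\operatorname{dist}(\tilde c(x),Z)\le\varepsilon/2$. An acceptable point is an $\varepsilon$-solution.

Let $\pi_\sigma$ be the Euclidean projection onto $K_\sigma$. For $x\in\sigma$, both $c(x)$ and $\pi_\sigma\tilde c(x)$ lie in $K_\sigma$ and within $\varepsilon/2$ of $\tilde c(x)$. Hence, if $x\in\sigma$ is not acceptable,
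$$[\,c(x),\pi_\sigma\tilde c(x)\,]\subset K_\sigma\setminus Z. \tag{2.5}$$

Let $k$ be the index, $\sigma$ a $k$-dimensional face, and $\Gamma\subset\sigma$ a $k$-dimensional cube with no acceptable boundary point. Call $\Gamma$ *essential* if $\pi_\sigma\tilde c|_{\partial\Gamma}$ has no continuous extension $\Gamma\to K_\sigma\setminus Z$.

**Algorithm 1.**

*Step 1.* Determine $\tilde c$ on $\Omega^{(k-1)}$. If there is an acceptable point there, return it.

*Step 2.* Choose an essential $k$-dimensional face $\sigma$ and set $\Gamma=\sigma$.

*Step 3.* If $\Gamma$ is a grid cell, determine $\tilde c$ on $\Gamma$ and return an acceptable point.

*Step 4.* Cut $\Gamma$ into $2^k$ equal cubes and determine $\tilde c$ on their boundaries. If there is an acceptable point there, return it. Otherwise replace $\Gamma$ by an essential one of these cubes and go to Step 3.

## 3. Complexity of the algorithm and of the problem

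**Assumption 1.**

1. The integers $n,m,r\ge1$ and the cones $K_\sigma,Z$ are fixed. The index $k$ exists, and $k\ge2$.
2. The map $c$ is admissible and of class $C^r$. Its partial derivatives of order $r$ are bounded by $L$.
3. The number $\kappa=(L/\varepsilon)^{1/r}$ is sufficiently large.

The letters $C$ and $\gamma$ denote positive constants that depend only on the data in item 1.

**Theorem 1.** *Under Assumption 1, Algorithm 1 returns an $\varepsilon$-solution after at most $C\kappa^{k-1}$ evaluations.*

**Proof.** Suppose Step 1 does not stop and no $k$-face is essential. By (2.5), $c|_{\partial\sigma}$ extends to a map $\sigma\to K_\sigma\setminus Z$ for every $k$-face $\sigma$. Convexity allows us to extend further over the higher faces. This gives an admissible map that avoids $Z$ on $\Omega^{(k)}$, contrary to the definition of $k$. So Step 2 is possible.

If none of the cubes in Step 4 were essential, their extensions would combine to an extension over $\Gamma$. So Step 4 is possible. In Step 3, $\pi_\sigma\tilde c$ must take a value in $Z$ on $\Gamma$, and the corresponding point is acceptable.

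Step 1 uses $O(h^{1-k})$ evaluations. The $i$-th pass through Step 4 uses $O((2^{-i}/h)^{k-1})$, and Step 3 uses $O(1)$. The sum is $O(\kappa^{k-1})$. □

For the lower bounds we first study an auxiliary problem, which depends only on integers $2\le k\le n$. Put $J=\binom nk$ and
$$D(z)=\min_{|S|=k}\|z_S\|,\qquad z\in\mathbb R^n.$$
Thus $D(z)$ is the $k$-th smallest of the numbers $|z_i|$, and $D$ is 1-Lipschitz.

For a map $g:\mathbb R^n\to\Omega$, call $x$ a *hit* if $g(x)\notin\Omega^{(k-1)}$. Equivalently, at least $k$ coordinates of $g(x)$ lie in $(-1,1)$. A *probe* at $x$ returns the restriction of $g$ to the closed unit ball about $x$. We shall construct maps satisfying
$$\operatorname{Lip}(g)\le C\log N,\qquad g_i(x)=\operatorname{sign}x_i\ \text{ whenever }|x_i|\ge4N, \tag{3.6}$$
for which hits are hard to find.

Fix $R\ge4$, integers $M,\ell\ge1$, and scales $\rho_j=\rho_0R^{-j}$ with $\rho_\ell\ge1$. An *itinerary* is an ordered rooted tree whose leaves are all at level $\ell$. Each node has at most $M$ children and a *centre* in $\mathbb R^n$, subject to the following rules.

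- (I1) The root has centre $0$. A first child has the centre of its parent.
- (I2) A centre at level $j$ is within $\rho_{j-1}$ of the parent's centre.
- (I3) The centres $a,a'$ of distinct siblings at level $j$ satisfy $D(a-a')>10\rho_j$.

The *route* is the polygon through the leaf centres $a_1,a_2,\dots$ in order. By (I2), every leaf below a node of level $j$ has its centre within $2\rho_j$ of that node's centre.

Since $10\rho_{j-1}-2\rho_{j-1}\ge10\rho_j$, induction extends (I3) to any two distinct nodes of level $j$. For a given $S$, at most one centre $a$ of level $j$ can therefore satisfy $\|(x-a)_S\|<5\rho_j$. Hence, for every $x$ and $j$,
$$\text{at most }J\text{ nodes of level }j\text{ have a centre }a\text{ with }D(x-a)<5\rho_j. \tag{3.7}$$

**Lemma 1.** *To each itinerary one can attach a continuous traversal $p(t)$, $0\le t\le T$, of its route, with pauses, and a continuous map $f:\mathbb R^n\times[0,T]\to\Omega$, with the following properties.*

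(a) *$f(\cdot,t)$ is 3-Lipschitz, and $f_i(x,t)=\operatorname{sign}x_i$ if $|x_i|\ge4\rho_0$.*

(b) *$f(x,t)\in\Omega^{(k-1)}$ if $D(x-p(t))\ge1$.*

(c) *Every function $f_i(x,\cdot)$ has at most $B$ monotone pieces. Here $B$ is $\ell$ times a constant depending only on $n$ and $M$.*

(d) *Up to the arrival of $p$ at a leaf, $p$ and $f$ depend only on the part of the tree up to that leaf.*

**Proof.** A *state* is a sequence $(p_0,\dots,p_\ell)$ with $p_0=0$ and $\|p_{j+1}-p_j\|\le2\rho_j$. Let $\varphi$ equal $1$ on $[0,4]$, equal $0$ on $[5,\infty)$, and be affine in between. Let $\chi$ clip each coordinate to $[-1,1]$. For a state define
$$\varphi_j(x)=\varphi\Big(\frac{D(x-p_j)}{\rho_j}\Big),\qquad P(x)=\sum_{j=0}^{\ell-1}\varphi_j(x)(p_{j+1}-p_j),\qquad f(x)=\chi(x-P(x)).$$
Since $5\rho_j+2\rho_{j-1}<4\rho_{j-1}$, we have
$$D(x-p_j)\le5\rho_j\ \Longrightarrow\ D(x-p_i)<4\rho_i\quad\text{for all }i<j. \tag{3.8}$$

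The closed sets $\{x:4\rho_j\le D(x-p_j)\le5\rho_j\}$ are therefore disjoint. Near any point at most one $\varphi_j$ is nonconstant, so $P$ is 2-Lipschitz. Also $\|P\|\le3\rho_0$. This gives (a).

If $\varphi_j(x)=1$ for all $j<\ell$, then $P(x)=p_\ell$. Otherwise let $j$ be the first index with $\varphi_j(x)<1$. By (3.8) the later cutoffs vanish, so $\|P(x)-p_j\|\le2\rho_j$, and
$$D(x-P(x))\ge4\rho_j-2\rho_j\ge2.$$
This gives (b), with $p=p_\ell$.

We now let the state move. At a leaf, it consists of the centres on the branch from the root to that leaf. Suppose that consecutive leaves have centres $a,a'$ and that their branches first differ at level $j$. Pass between them by the following linear moves, each taking unit time.

1. For $i=\ell-1,\ell-2,\dots,j$ in turn, move $p_i$ to $a$.
2. Move $p_j=\dots=p_\ell$ together from $a$ to $a'$.

All intermediate sequences are states. By (I1), the final state is that of the new leaf. Property (d) is immediate.

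Charge the move of $p_i$ to the current node of level $i-1$, and the joint move to the current node of level $j-1$. Each node is charged at most $2M$ moves.

A move charged to a node of level $i-1$ can alter only the terms of $P$ with indices $i-1$ and $i$, since all later terms vanish. By (3.8), it leaves $f(x)$ unchanged unless $D(x-p_{i-1})<5\rho_{i-1}$. By (3.7), at most $2MJ\ell$ moves alter $f(x)$.

During one move, $D(x-p_i)$ is piecewise affine in time, with a number of pieces bounded in terms of $n$. Thus $P(x)$ is piecewise quadratic with a bounded number of pieces. Clipping preserves monotonicity, and (c) follows. □

Let $V(x,t)$ be the sum over $i$ of the total variations of $f_i(x,\cdot)$ on $[0,t]$, and put $H=2nB$. The function $V(x,\cdot)$ is continuous and nondecreasing, starts at $0$, and is at most $H$. The next lemma allows time to be stopped differently at different points.

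**Lemma 2.** *Each $V(\cdot,t)$ is $3H$-Lipschitz. Let $\lambda$ be $4H$-Lipschitz, with $0\le\lambda(x)\le V(x,T)$. Then*
$$g(x)=f(x,t)\quad\text{for any }t\text{ with }V(x,t)=\lambda(x) \tag{3.9}$$
*defines a $(3+7H)$-Lipschitz map.*

**Proof.** If a function $u$ has at most $B$ monotone pieces, its variation is a sum of at most $B$ absolute increments. Therefore $\operatorname{Var}u\le\operatorname{Var}v+2B\sup|u-v|$ for every $v$. Apply this to $f_i(x,\cdot)$ and $f_i(y,\cdot)$ in both orders and sum over $i$. This proves the first claim.

We also have $\|f(y,t)-f(y,t')\|\le|V(y,t)-V(y,t')|$, so $g$ is well defined. If $t,t'$ are times chosen in (3.9) for $x,y$, then
$$\|g(x)-g(y)\|\le3\|x-y\|+|V(y,t)-V(x,t)|+|\lambda(x)-\lambda(y)|\le(3+7H)\|x-y\|.\qquad\square$$

When $R$ and $M$ are constants, $\rho_0\le N$ and $\ell=O(\log N)$, every map (3.9) satisfies (3.6). We need one probability estimate before choosing $\lambda$.

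**Lemma 3.** *Let $\|a-b\|\le2\rho$, and let $a'$ be uniform in $b+[-\rho,\rho]^n$. For every $x$,*
$$\Pr\big(D(x-p)<3\text{ for some }p\in[a,a']\big)\le C_1\big(1+D(x-a)\big)^{1-k},$$
*where $C_1\ge1$ depends only on $n$ and $k$.*

**Proof.** We may assume $D(x-a)\ge6$. Fix $S$ with $|S|=k$, and put $w=(x-a)_S$ and $v=(a'-a)_S$. Number the coordinates so that $|w_1|=\|w\|$.

Suppose $\|\theta v-w\|<3$ for some $\theta\in[0,1]$. Since $\|v\|\le3\rho$, we have $\theta\ge\|w\|/(6\rho)$. For $i\ne1$ it follows that
$$|v_i-v_1w_i/w_1|\le6/\theta\le36\rho/\|w\|.$$
Conditionally on $v_1$, these $k-1$ inequalities hold with probability at most $(36/\|w\|)^{k-1}$. Now sum over $S$. □

**Lemma 4.** *For large $N$ and every deterministic algorithm making at most $\gamma N^{k-1}$ probes, there is a map $g$ satisfying (3.6) for which no probe is a hit.*

**Proof.** Put $M=\lfloor2R^{k-1/2}\rfloor+1$. Choose a constant $R\ge4$, and then $\beta>0$, such that
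$$2J10^k\sum_{i\ge1}R^{-i/2}\le\tfrac14,\qquad MJ(10/R)^k\le\tfrac14,\qquad 2C_1\beta R^{k-1}\le\tfrac14. \tag{3.20}$$
Set $\rho_0=N$ and $b_j=\beta\rho_j^{k-1}R^{-j/2}$. We allow at most $b_0$ probes.

Let $\ell$ be the first index with $b_\ell<1$. Then $\ell=O(\log N)$. Since $b_{\ell-1}\ge1$ and $\beta\le R^{1-k}$, we have $\rho_\ell\ge1$.

*Construction of the itinerary.* Start with a single branch, all of whose centres are $0$. The *load* of a node of level $j\ge1$ with centre $a$ is the number of probes $x$ so far with $D(x-a)\le10\rho_j$. The load of the root is the number of all probes. A probe counted by a child is also counted by its parent.

We maintain two conditions. A node of level $j$ has load at most $b_j/2$ when it is created. After each response, the current node of level $j$ has load at most $b_j$.

Suppose a new probe is announced. If all current loads remain within their bounds, we do not move. Otherwise let $j\ge1$ be the first level whose bound is exceeded. We give its parent a new child, followed by a chain of first descendants, all with a centre $a'$ to be chosen.

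Each replaced child of this parent has received more than $b_j/2$ new probes while it was current. These sets of probes are disjoint and are counted by the parent, whose load is at most $b_{j-1}$. There are thus at most $2b_{j-1}/b_j=2R^{k-1/2}$ replaced children, and the bound $M$ is respected.

Choose $a'$ uniformly in the cube of radius $\rho_{j-1}$ about the parent's centre. Let $a$ be the current leaf centre. We estimate the probabilities of three failures.

1. *A new node has too large a load.* The new node of level $i\ge j$ can count only probes counted by the parent. Its expected load is at most
$$b_{j-1}J(10\rho_i/\rho_{j-1})^k=J10^kR^{-(i-j+1)/2}\,b_i.$$
By Markov's inequality and (3.20), the probability that some new load exceeds $b_i/2$ is at most $1/4$.

2. *Rule (I3) fails.* This has probability at most $MJ(10/R)^k\le1/4$.

3. *An earlier probe $x$ has $D(x-p)<3$ for some $p\in[a,a']$.* For each $i$, at most $b_i$ earlier probes satisfy $D(x-a)\le8\rho_i$. In particular, none does for $i=\ell$. Group the probes by the least $i$ with $D(x-a)>8\rho_{i+1}$. Group $i$ has at most $b_i$ members. Lemma 3 bounds the probability of this failure by
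$$C_1\sum_{i=0}^{\ell-1}b_i\rho_{i+1}^{1-k}\le2C_1\beta R^{k-1}\le\tfrac14.$$

Some $a'$ avoids all three failures, and we choose it.

Let $x^s$ be the $s$-th probe. Let $t_s$ be the time at which $p$ arrives at the leaf that is current after our response to $x^s$. Since $b_\ell<1$, and since the third failure never occurs,
$$D(x^s-p(t))\ge3\qquad\text{for all }t\ge t_s. \tag{3.21}$$

*The answers.* Define $g$ by (3.9) with
$$\lambda(y)=\min\Big\{V(y,T),\ \min_s\big[V(y,t_s)+H(\|y-x^s\|-1)_+\big]\Big\}.$$
This function satisfies the hypotheses of Lemma 2.

If $\|y-x^s\|\le1$, the $s$-th term equals $V(y,t_s)$. The later terms and $V(y,T)$ are no smaller. Thus $g(y)$ is determined by the construction up to time $t_s$. The constant $H$ is known in advance, so we can answer each probe when it is made, consistently with the final map $g$.

For such a point $y$, the minimum is attained by some $s'\le s$. Since $\lambda(y)\le H$, we have $\|y-x^{s'}\|\le2$. Moreover $V(y,t_{s'})\le\lambda(y)\le V(y,t_s)$. Hence $g(y)=f(y,t)$ for some $t\in[t_{s'},t_s]$.

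By (3.21), $D(y-p(t))\ge1$. Lemma 1(b) shows that $y$ is not a hit. □

**Lemma 5.** *For large $N$ there is a probability distribution on maps satisfying (3.6) under which every deterministic algorithm with $q$ probes makes a hit with probability at most $Cq(\log N)^3/N^{k/2}$.*

**Proof.** Take a perfect square $R\ge4$ so large that $M=R^{k/2}$ satisfies $MJ(10/R)^k\le1/2$. Put $\ell=\lfloor\log_RN\rfloor$ and $\rho_j=R^{\ell-j}$.

Give every internal node exactly $M$ children. For each child after the first, choose its offset from the parent uniformly subject to (I2), conditioned on (I3) for its earlier siblings. Offsets in different families are independent. Given the earlier choices, each such offset has density at most twice the uniform density.

For this random itinerary $X$, define $g_X$ by (3.9) with
$$\lambda(y)=\max\Big\{0,\ \max_t\big[V(y,t)-H(D(y-p(t))-1)_+\big]\Big\}.$$
Lemma 2 applies, and $g_X$ has two further properties.

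First, every hit $y$ satisfies $D(y-p(T))<1$. To see this, suppose $D(y-p(T))\ge1$. Let $t^*$ be the last time with $D(y-p(t^*))\le1$, or $0$ if there is none. Then $\lambda(y)\ge V(y,t^*)$, so $g_X(y)=f(y,t)$ for some $t\ge t^*$. At all such times $D(y-p(t))\ge1$, and Lemma 1(b) applies.

Second, times with $D(y-p(t))\ge2$ contribute nothing to $\lambda(y)$. Fix a leaf number $u$, and call the route from $a_u$ onwards the *tail*. Say that the tail *touches* $x$ if it contains a point $p$ with $D(x-p)<3$. If it does not touch $x$, then by Lemma 1(d) the answer to a probe at $x$ depends only on $a_1,\dots,a_u$.

*The probability of touching a point.* Put $w_u=(1+D(x-a_u))^{-k/2}$. We claim that
$$\Pr(\text{the tail touches }x\mid a_1,\dots,a_u)\le C\ell^2w_u. \tag{3.22}$$

Consider the later siblings of the nodes on the branch to leaf $u$. There are at most $M\ell$ of them. The tail consists of $a_u$ and, for each such sibling, the polygon through the leaves below it and the segment entering that polygon. The point $a_u$ contributes at most $Cw_u$.

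Take one such sibling, of level $j$, and write $\rho=\rho_{j-1}$. Its polygon lies within $4\rho$ of $a_u$, so it can touch $x$ only if $D(x-a_u)\le8\rho$. In that case $\rho^{-k/2}\le Cw_u$. Since $M\ge R$, the length of the polygon is at most
$$\sum_{i=j+1}^{\ell}3M^{i-j}\rho_{i-1}\le C\ell\rho^{k/2}.$$
Its shape is independent of the sibling's centre. Every projection of that centre on $k$ coordinates has conditional density at most $C\rho^{-k}$. The polygon therefore touches $x$ with probability at most $C\ell\rho^{-k/2}\le C\ell w_u$.

Let $a$ be the starting point of the entering segment. By Lemma 3, this segment touches $x$ with probability at most $C\,\mathbb E(1+D(x-a))^{1-k}$. If $a=a_u$, this is at most $Cw_u$, because $k-1\ge k/2$.

Otherwise $a$ is a leaf centre below another of the later siblings, say of level $j'$. Put $\rho'=\rho_{j'-1}$. There are two cases.

- If $D(x-a_u)>8\rho'$, then $D(x-a)\ge D(x-a_u)/2$, and the expectation is at most $Cw_u$.
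- If $D(x-a_u)\le8\rho'$, use the density bound $C(\rho')^{-k}$ for each $a_S$. Integration in $\mathbb R^k$ bounds the expectation by $C(\rho')^{1-k}\le Cw_u$.

Summing over the siblings proves (3.22).

By (3.7), the fraction of leaves with $D(x-a_u)\le2\rho_i$ is at most $JM^{-i}$. Also $\rho_i^{k/2}=M^{\ell-i}$. Grouping by scale gives, for every itinerary and every $x$,
$$M^{-\ell}\sum_uw_u\le\rho_0^{-k/2}+C\sum_{i=0}^{\ell}\rho_i^{-k/2}M^{-i}\le C\ell M^{-\ell}. \tag{3.23}$$

*Comparison of two runs.* Choose $u$ uniformly and independently of $X$. Let $Y$ be a conditionally independent copy of $X$ given $a_1,\dots,a_u$. Given $u$, the pair $(X,Y)$ is exchangeable.

Once $X$ is fixed, so are the probes made on $g_X$. By (3.22) and (3.23), the tail of $Y$ touches one of them with probability at most $Cq\ell^3M^{-\ell}$.

The runs on $g_X$ and $g_Y$ make the same probes up to and including the first probe touched by either tail. By exchangeability, this probe is as likely to be touched by the tail of $X$ as by that of $Y$. The probability that such a probe exists is therefore at most $2Cq\ell^3M^{-\ell}$.

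A hit for $g_X$ is touched by the tail of $X$. Since $M^\ell\ge(N/R)^{k/2}$, the lemma follows. □

We can now prove the main result.

**Theorem 2.** *Consider the class of systems in Assumption 1.*

(i) *Every deterministic algorithm that finds an $\varepsilon$-solution for each system in the class makes, in the worst case, at least $\gamma(\kappa/\log\kappa)^{k-1}$ evaluations.*

(ii) *Every randomized algorithm that does so with probability at least $2/3$ for each system makes, in the worst case, at least $\gamma\kappa^{k/2}/(\log\kappa)^{k/2+3}$ evaluations.*

*Both bounds hold even if $c\in C^\infty(\mathbb R^n)$, all its derivatives of order at most $r$ are bounded by $L$, and the algorithm may evaluate and answer anywhere in $\mathbb R^n$.*

**Proof.** By minimality of the index, there is an admissible map $c^0$ that avoids $Z$ on $\Omega^{(k-1)}$. By compactness, there are constants $\eta,\eta'>0$ such that
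$$\operatorname{dist}(c^0(v),Z)\ge2\eta\quad(v\in\Omega^{(k-1)}),\qquad \|c^0(v)-c^0(v')\|\le\eta\quad(\|v-v'\|\le\eta').$$

Let $g$ satisfy (3.6), and let $\delta=\eta'/(C\log N)$, with $C$ as in (3.6). For large $N$ we have $\delta\le1/2$. Fix a smooth nonnegative mollifier, and let $\psi_\delta$ be its rescaling supported in the ball of radius $\delta$. Define
$$c(v)=\frac{2\varepsilon}{\eta}\,\big((c^0\circ g)*\psi_\delta\big)(8Nv).$$

If $v$ lies on a face $\sigma$, then (3.6) shows that $g$ maps the ball of radius $\delta$ about $8Nv$ into $\sigma$. Since $K_\sigma$ is a closed convex cone, $c(v)\in K_\sigma$. So $c$ is admissible.

Its derivatives of order at most $r$ are bounded by $C\varepsilon(N\log N)^r$. This is at most $L$ when $N$ is a small constant multiple of $\kappa/\log\kappa$.

One probe at $8Nv$ determines $c$ in a neighbourhood of $v$, and hence answers an evaluation. If $8Nv$ is not a hit, the convolution there is within $\eta$ of a point of $c^0(\Omega^{(k-1)})$. Since $Z$ is a cone, $\operatorname{dist}(c(v),Z)\ge2\varepsilon$, so $v$ is not an $\varepsilon$-solution.

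An algorithm that finds an $\varepsilon$-solution with $q$ evaluations thus makes a hit with $q+1$ probes, the last one corresponding to its output. Lemma 4 gives (i). Averaging Lemma 5 over the random choices of the algorithm gives (ii). □

## 4. Concluding remarks and examples

**Example 1 (choosing the constraints).** Take $m=n$ and conditions (1.3). Let $\mathcal S$ be any nonempty family of permitted constraint sets, and let
$$Z=\bigcup_{S\in\mathcal S}\{y:y_S=0\},\qquad k=\min_{S\in\mathcal S}|S|.$$
The identity map is admissible and avoids $Z$ on $\Omega^{(k-1)}$. If $S\in\mathcal S$ has $k$ elements, the Poincaré–Miranda theorem gives a zero of $c_S$ on any $k$-face whose free coordinates are those in $S$. So the index is $k$.

For $k\ge2$, the deterministic cost is therefore $\kappa^{k-1}$ up to logarithmic factors, however large $\mathcal S$ is. Algorithm 1 attains it with a single fixed set $S$.

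In particular, take $r=2$ and $|S_1|=n_0\le n-2$ in (1.2). Any deterministic method that is guaranteed to reach $\|c_{S_2}(x)\|\le\varepsilon$ on this class needs
$$(L/\varepsilon)^{(n-n_0-1)/2}$$
evaluations in the worst case, up to logarithmic factors. This holds for every rule for updating $S_2$, even though a root is known to exist. The count includes the restoration stage. Our hard systems are constant on some open sets, so the bound does not apply to classes restricted by a rank assumption such as that of [5].

**Example 2 (a split that cannot be prescribed).** Let $m=2n$ with $n\ge2$. Require $c_i\ge0$ and $c_{n+i}\ge0$ when $x_i=1$, and $c_i+c_{n+i}\le0$ when $x_i=-1$. Let $Z$ consist of the vectors with at least $n$ zero coordinates.

The functions $\min(c_i,c_{n+i})$ satisfy (1.3), so some $n$ equations hold simultaneously. The admissible system $c_i=1$, $c_{n+i}=x_i$ shows that the index is exactly $n$. Interchanging the members of a pair shows that no prescribed equation need have a zero.

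Here the freedom to choose the constraints is needed for existence. The deterministic cost is $\kappa^{n-1}$ up to logarithmic factors.

**Example 3 (Sperner colourings).** Fix $3\le j\le n$. Each point $y$ of the simplex $\{y\in\mathbb R^n_+:\sum_i y_i=1\}$ with $\nu y\in\mathbb Z^n$ receives a colour $i$ with $y_i>0$. We seek $j$ points of different colours that are pairwise within $1/\nu$. Restricting to a face with $j$ vertices gives an algorithm with $O(\nu^{j-2})$ colour queries [18].

For a lower bound, put $k=j-1$ and take $g$ satisfying (3.6). Define
$$x_i(y)=8Ny_i/\|y\|-4N,$$
and colour $y$ by the least $i$ with $g_i(x(y))>0$. By (3.6) this is a valid colouring, and one probe determines a colour.

Choose $N$ to be a small constant multiple of $\nu/\log\nu$. Then the values of $g(x(\cdot))$ at points within $1/\nu$ differ by less than $1$.

Suppose such points $y^1,\dots,y^j$ have colours $i_1<\dots<i_j$. For $a<j$,
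$$g_{i_a}(x(y^a))>0\ge g_{i_a}(x(y^j)),$$
so $g_{i_a}(x(y^j))\in(-1,0]$. Hence $x(y^j)$ is a hit.

By Lemma 4, deterministic algorithms need $\Omega((\nu/\log\nu)^{j-2})$ queries. By Lemma 5, randomized algorithms need $\nu^{(j-1)/2}$ queries, up to logarithmic factors. For three colours, both exponents equal $1$ in every fixed dimension, and they match the upper bound.

The results have three limitations. The constants depend on the dimension, and only evaluations are counted. A logarithmic gap remains in the deterministic bounds, although for $k=n$ and Lipschitz data it is known to be removable [8]. Finally, for $3\le k<n$ we have not determined the randomized exponent of $\kappa$: Theorems 1 and 2 place it between $k/2$ and $k-1$.

## References

[1] M.J.D. Powell, A hybrid method for nonlinear equations, in: P. Rabinowitz (Ed.), Numerical Methods for Nonlinear Algebraic Equations, Gordon and Breach, London, 1970.

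[2] R.H. Byrd, M. Marazzi, J. Nocedal, On the convergence of Newton iterations to non-stationary points, Mathematical Programming 99 (2004) 127–148.

[3] R. Fletcher, S. Leyffer, Filter-type algorithms for solving systems of algebraic equations and inequalities, in: High Performance Algorithms and Software for Nonlinear Optimization, Kluwer, 2003.

[4] P.Y. Nie, A null space method for solving system of nonlinear equations, Applied Mathematics and Computation 149 (2004) 215–226.

[5] P.Y. Nie, M.Y. Lai, S.J. Zhu, P.A. Zhang, A line search filter approach for the system of nonlinear equations, Computers and Mathematics with Applications 55 (2008) 2134–2141.

[6] C. Miranda, Un'osservazione su un teorema di Brouwer, Bollettino dell'Unione Matematica Italiana (2) 3 (1940) 5–7.

[7] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, Journal of Complexity 5 (1989) 379–416.

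[8] X. Chen, X. Deng, Matching algorithmic bounds for finding a Brouwer fixed point, Journal of the ACM 55 (2008), Article 13.

[9] X. Chen, S.-H. Teng, Paths beyond local search: A nearly tight bound for randomized fixed-point computation, arXiv:cs/0702088, 2007.

[10] A. Hollender, C. Lawrence, E. Segal-Halevi, Computing approximate roots of monotone functions, arXiv:2310.07333, 2023.

[11] A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, in: Proceedings of FOCS, 2016.

[12] R. Gao, M. Roghani, A. Rubinstein, A. Saberi, Hardness of approximate Sperner and applications to envy-free cake cutting, arXiv:2409.15713, 2024.

[13] M. Kutz, Conway's Angel in three dimensions, Theoretical Computer Science 349 (2005) 443–451.

[14] B. Bollobás, I. Leader, The Angel and the Devil in three dimensions, Journal of Combinatorial Theory, Series A 113 (2006) 176–184.

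[15] S. Aaronson, Lower bounds for local search by quantum arguments, SIAM Journal on Computing 35 (2006) 804–824.

[16] X. Sun, A.C. Yao, On the quantum query complexity of local search in two and three dimensions, in: Proceedings of FOCS, 2006.

[17] R.B. Kearfott, An efficient degree-computation method for a generalized method of bisection, Numerische Mathematik 32 (1979) 109–127.

[18] X. Deng, Q. Qi, A. Saberi, J. Zhang, Discrete fixed points: Models, complexities, and applications, Mathematics of Operations Research 36 (2011) 636–652.
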